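# Efficiently Computable Linear Bounds on Contraction Coefficients for $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction coefficient of a finite source-channel pair is the value of a non-concave maximization. Known linear bounds replace it by the squared maximal correlation, at a cost that is generally polynomial in the size $N$ of the input alphabet. We ask how small this cost can be when any polynomial-time computable quantity may be used instead, with the source and channel given as explicit tables.

For Kullback-Leibler (KL) divergence, we give a randomized polynomial-time algorithm that approximates the coefficient of every pair within a factor $\exp(O(\sqrt{\log\log N}))=(\log N)^{o(1)}$. We then show that KL divergence lies at the edge of tractability among the Hellinger divergences. For every order $\alpha\in(1,2)$ and every $\epsilon\in(0,\frac12)$, the randomized exponential time hypothesis rules out a polynomial-time approximation within $\exp((\log n)^{1/2-\epsilon})$, where $n$ is the total alphabet size. For $\alpha<1$ and $\alpha\ge2$, explicit formulae are accurate up to factors depending only on $\alpha$. Finally, under growth conditions on the generating functions, we find the optimal order of the constant in a linear bound between two contraction coefficients, in terms of a lower bound on the source probabilities.

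## I. Introduction

A contraction coefficient measures how much of the divergence from a given source can survive a channel. The coefficient for KL divergence is the best constant in the strong data processing inequality for mutual information, and it is closely tied to hypercontractivity [2]–[5]. It is also difficult to evaluate, because the extremal input distribution may lie far from the source [3]. The coefficient for $\chi^2$-divergence, in contrast, is a squared singular value.

Makur and Zheng [1] bounded the former by a multiple of the latter, and extended their bound to a class of $f$-divergences that includes the Hellinger divergences of orders in $(0,2]$. For a uniform source on $N$ letters their constants are of order $N$, so they grow exponentially with the blocklength. They asked for linear bounds whose constants behave well in high dimension.

For KL divergence, maximal correlation cannot supply such a bound (see Theorem 4). Its main advantage, however, is that it can be computed. We therefore ask whether *any* efficiently computable quantity bounds a contraction coefficient from both sides with constants that are nearly independent of the dimension. We answer this for every Hellinger divergence, conditionally in the range where the answer is negative. The central case is KL divergence, where we reduce the factor $N$ to one that grows more slowly than every power of $\log N$.

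### A. Outline

Section II fixes notation and reviews earlier work, and Section III states and discusses the results. Section IV presents the algorithm for KL divergence and an application to Markov chains. Section V proves the hardness theorem, and Section VI proves the explicit linear bounds. Section VII lists what remains open.

## II. Overview of Contraction Coefficients

### A. $f$-Divergences

All alphabets are finite, and logarithms are natural. Let $\mathcal F$ be the class of continuous convex functions $f:[0,\infty)\to\mathbb R$ with $f(1)=0$ and $0<f''(1)<\infty$ for which
$$\Phi_f(u)\triangleq f(1+u)-f'(1)u,\qquad u\ge-1,$$
satisfies the doubling condition $\sup_{u>0}\Phi_f(2u)/\Phi_f(u)<\infty$.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the divergences involved, and $A\asymp B$ if both directions hold. For $f\in\mathcal F$, we have $\Phi_f(u)\asymp u^2$ on $[-1,1]$.

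Let $P$ be a probability mass function (pmf) with full support. Every pmf on the same alphabet has the form $R=(1+u)P$ with $u\ge-1$ and $\mathbb E_Pu=0$. Such a function $u$ satisfies $\mathbb E_P\max\{u,0\}\le1$, and
$$D_f(R\|P)=\mathbb E_P\,\Phi_f(u).$$

The *Hellinger divergence of order* $\alpha\in(0,\infty)$ is generated by $f(t)=(t^\alpha-1)/(\alpha-1)$. Order $1$ means KL divergence $D(\cdot\|\cdot)$, generated by $t\log t$, and order $2$ is $\chi^2$-divergence. These functions belong to $\mathcal F$. For $u\ge1$, they satisfy
$$\Phi_f(u)\asymp\begin{cases}u,&\alpha<1,\\ u\log(1+u),&\alpha=1,\\ u^\alpha,&\alpha>1.\end{cases}\tag{1}$$

### B. Contraction Coefficients of Source-Channel Pairs

Let $P$ be a source on $\mathcal X$ with $N=|\mathcal X|\ge2$, let $W$ be a channel from $\mathcal X$ to $\mathcal Y$ with rows $W_x$, and let $Q=PW$. We assume that $P$ and $Q$ have full support. The *contraction coefficient* of the pair is
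$$\eta_f(P,W)\triangleq\sup_{R\ne P}\frac{D_f(RW\|Q)}{D_f(R\|P)}.$$
We write $\eta_\alpha$ for the Hellinger divergence of order $\alpha$, so that $\eta_{\mathrm{KL}}=\eta_1$ and $\eta_{\chi^2}=\eta_2$. We exclude the trivial case in which all rows of $W$ coincide.

Define $(Ku)(y)=\mathbb E[u(X)\mid Y=y]$. If $R=(1+u)P$, then $RW=(1+Ku)Q$. Unmarked expectations of functions on $\mathcal X$ and $\mathcal Y$ are under $P$ and $Q$, respectively. The coefficient $\eta_{\chi^2}$ is the squared maximal correlation, and
$$\mathbb E(Ku-\mathbb Eu)^2\le\eta_{\chi^2}\,\mathbb Eu^2\quad\text{for every }u:\mathcal X\to\mathbb R.\tag{2}$$
Moreover, $\eta_{\chi^2}\le\eta_f\le1$ for all $f\in\mathcal F$ [1], [4], [5].

### C. Known Bounds and Algorithms

Makur and Zheng [1] proved that $\eta_{\mathrm{KL}}\le\eta_{\chi^2}/\min_xP(x)$, along with a refinement and an extension to other $f$. Raginsky [4] and George, Zheng and Bansal [6] gave related bounds with distribution-dependent constants. The authors of [6] also point out that efficient algorithms are unknown for many $f$.

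Faust and Fawzi developed semidefinite relaxations that certify upper bounds on $\eta_{\mathrm{KL}}$; see [7, Section 4.2]. We know of no approximation ratio for a fixed level of their hierarchy. In the other direction, point masses give the lower bound
$$\eta_{\mathrm{pt}}\triangleq\max_x\frac{D(W_x\|Q)}{\log(1/P(x))}\le\eta_{\mathrm{KL}},$$
which is studied in [8].

The Markov chain literature mostly compares $1-\eta_{\mathrm{KL}}$ with spectral gaps and log-Sobolev constants [9]. That is a different approximation problem. A multiplicative estimate of $1-\eta_{\mathrm{KL}}$ gives no multiplicative estimate of a small $\eta_{\mathrm{KL}}$, and small coefficients are the ones for which linear bounds matter.

## III. Main Results and Discussion

Our results answer four questions.

1. *Can $\eta_{\mathrm{KL}}$ be estimated efficiently with almost no dependence on the alphabet size?* Yes, by Theorem 1.
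2. *Does this extend to all the divergences treated in [1]?* No, under a standard complexity hypothesis, by Theorem 2.
3. *When does an explicit formula suffice?* It does for divergences of linear growth, by Theorem 3, and for orders $\alpha\ge2$, by Theorem 4.
4. *What is the best constant in a linear bound between two coefficients?* Theorem 4 gives its order under a regularity condition.

In computational statements, $P$ and $W$ are explicit tables of rational numbers, and running time is measured against their bit length.

### A. Approximation of the KL Contraction Coefficient

**Theorem 1 (KL Approximation).** *There are an absolute constant $C$ and a randomized polynomial-time algorithm that, given any pair $(P,W)$, returns a number $\hat\eta$ with the following properties. The inequality $\hat\eta\le\eta_{\mathrm{KL}}(P,W)$ always holds, and with probability at least $2/3$,*
$$\eta_{\mathrm{KL}}(P,W)\le C\exp\!\Big(4\sqrt{\log\log(2N)}\Big)\,\hat\eta.$$

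Three remarks are in order. Firstly, the factor does not depend on $\mathcal Y$, on the smallest source probability, or on how small the coefficient is. For an arbitrary source and channel on $\{0,1\}^b$ it is $b^{o(1)}$, whereas $1/\min_xP(x)\ge2^b$. No product structure is assumed.

Secondly, the algorithm uses $N^{2+o(1)}|\mathcal Y|$ operations, if elementary functions and binomial draws count as single operations. This is asymptotically comparable to a singular value decomposition. We have not tried to make the constants practical.

Thirdly, the analysis uses two familiar ideas. One is the chain-rule bound on the cumulative risk of a Bayesian predictor [13]. The other is conditioning on a random number of samples, as in correlation rounding [14]. The alternative between finding a certificate and making progress resembles the log-density method for dense subgraphs [15]. Our contribution is an iteration in which every failure to find a certificate shrinks the information content of the distributions being followed.

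### B. Hardness for Orders between One and Two

The *randomized exponential time hypothesis* (ETH) asserts that no bounded-error randomized algorithm decides 3-SAT instances with $m$ clauses in time $2^{o(m)}$, cf. [16].

**Theorem 2 (Hardness).** *Fix $\alpha\in(1,2)$ and $\epsilon\in(0,\frac12)$. Under randomized ETH, no randomized polynomial-time algorithm approximates $\eta_\alpha(P,W)$ within a factor $\exp((\log n)^{1/2-\epsilon})$, where $n=|\mathcal X|+|\mathcal Y|$. This holds even when $P$ and $Q$ are uniform.*

The excluded factor exceeds every power of $\log n$. Thus Theorem 1 fails for orders arbitrarily close to $1$ from above.

The proof relates $\eta_\alpha$ to the $2\to q$ matrix norm with $q=2/(\alpha-1)$. Barak et al. [10] derived the hardness of the $2\to4$ norm from work of Harrow and Montanaro [11]. We adapt their argument to every real $q>2$.

### C. Explicit Linear Bounds

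**Theorem 3 (Divergences of Linear Growth).** *If $f\in\mathcal F$ and $f(t)=O(t)$ as $t\to\infty$, then for all pairs,*
$$\eta_f(P,W)\asymp\eta_{\chi^2}(P,W)+\max_xD_f(W_x\|Q).$$

This covers the Hellinger divergences of order $\alpha<1$, and the Jensen-Shannon and Vincze-Le Cam divergences.

Call $g\in\mathcal F$ *regular* if
$$\frac{\Phi_g(\theta s)}{\Phi_g(\theta t)}\lesssim\frac{\Phi_g(s)}{\Phi_g(t)}\qquad\text{for }0<\theta\le1\le s\le t.$$
This holds whenever $z\mapsto\log\Phi_g(e^z)$ is within an additive constant of a concave function. In particular, it holds for all Hellinger orders in $(0,2]$.

**Theorem 4 (Optimal Linear Bounds).** *For $f,g\in\mathcal F$ and $p\in(0,\frac12]$, let*
$$\Lambda(p)\triangleq\max_{1\le s\le t\le1/p}\frac{\Phi_f(s)/\Phi_g(s)}{\Phi_f(t)/\Phi_g(t)}.$$
*Every pair with $\min_xP(x)\ge p$ satisfies $\eta_f\lesssim\Lambda(p)\,\eta_g$. If $g$ is regular, then for every $p$ some binary pair with $\min_xP(x)\ge p$ satisfies $\eta_f\gtrsim\Lambda(p)\,\eta_g>0$.*

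For regular $g$, a bound $\eta_f\lesssim\eta_g$ therefore holds for all pairs exactly when $\Phi_f/\Phi_g$ is comparable to a non-decreasing function on $[1,\infty)$. By (1), we have $\eta_\beta\lesssim\eta_\alpha$ whenever $\alpha\le\beta$. In particular, $\eta_\alpha\asymp\eta_{\chi^2}$ for $\alpha\ge2$.

The four theorems give the following picture for each fixed $\alpha$.

| Order | Largest $\eta_\alpha/\eta_{\chi^2}$ given $\min_xP(x)\ge p$ | Polynomial-time approximation factor |
|---|---|---|
| $0<\alpha<1$ | $\asymp1/p$ | $O(1)$ |
| $\alpha=1$ | $\asymp1/(p\log(1/p))$ | $\exp(O(\sqrt{\log\log N}))$, randomized |
| $1<\alpha<2$ | $\asymp p^{\alpha-2}$ | not $\exp((\log n)^{1/2-\epsilon})$, under randomized ETH |
| $\alpha\ge2$ | $\asymp1$ | $O(1)$ |

## IV. Proof of the KL Approximation Theorem

### A. Reduction to Sets of Inputs

For non-empty $S\subseteq\mathcal X$, define
$$\gamma(S)\triangleq\min_{R:\,R(S)=1}D(RW\|Q),\qquad d(S)\triangleq\max\Big\{1,\log\frac1{P(S)}\Big\},\qquad\kappa\triangleq\max_S\frac{\gamma(S)}{d(S)}.$$
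Singletons show that $\kappa>0$. The choice $R=P(\cdot\mid S)$ shows that $\kappa\le\eta_{\mathrm{KL}}\le1$.

The *score* of a pmf $\nu$ on $\mathcal Y$ is the function
$$s_\nu(x)\triangleq\sum_yW_x(y)\log\frac{\nu(y)}{Q(y)}\in[-\infty,\infty).$$
For every input pmf $R$,
$$\mathbb E_R\,s_\nu=D(RW\|Q)-D(RW\|\nu).\tag{3}$$

The first lemma plays the same role as the tightening of a defective log-Sobolev inequality by a spectral gap [17].

**Lemma 5 (Set Reduction).** $\eta_{\mathrm{KL}}\lesssim\eta_{\chi^2}+\kappa$.

*Proof.* Let $\psi(v)=|v|\log(1+|v|)$. This function is convex on $\mathbb R$, satisfies $\psi(v)\le v^2$ and $\psi(2v)\le4\psi(v)$, and is comparable to $(1+v)\log(1+v)-v$ on $[-1,\infty)$.

*Step 1.* Suppose that $R\le e^tP$ pointwise, where $t\ge1$, and let $\nu=RW$. For $\tau\ge1$, consider $S=\{s_\nu>\kappa\tau\}$. If $S$ is non-empty, then (3) gives $\gamma(S)>\kappa\tau$, so $d(S)>\tau$. In either case $P(S)\le e^{-\tau}$. Hence
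$$D(RW\|Q)=\mathbb E_Rs_\nu\le\kappa t+\kappa\int_t^\infty e^{t-\tau}\,d\tau\le2\kappa t.$$

*Step 2.* Suppose that $0\le h\le L$, where $L\ge e$ and $\theta=\mathbb Eh\in(0,1]$. Put $v=Kh/\theta-1$, so that $|v|\le L/\theta$. Step 1 applied to $R=hP/\theta$ gives $\mathbb E\psi(v)\lesssim\kappa\log(L/\theta)$.

The ratio $\log(1+\theta z)/\log(1+z)$ is non-decreasing in $z>0$, because $z/((1+z)\log(1+z))$ is decreasing. Therefore
$$\mathbb E\psi(Kh-\mathbb Eh)\le\frac{\theta\log(1+L)}{\log(1+L/\theta)}\,\mathbb E\psi(v)\lesssim\kappa\,(\mathbb Eh)\log L.\tag{4}$$
The final bound is trivial when $h=0$.

*Step 3.* Let $R=(1+u)P$ be arbitrary. Set $u_0=u\mathbf 1\{u\le e\}$. For $i\ge1$, set
$$u_i=u\mathbf 1\{e^{2^{i-1}}<u\le e^{2^i}\},\qquad w_i=\mathbb Eu_i+2^{-i},\qquad h_i=u_i/w_i.$$
Then $\sum_iw_i\le2$, $\mathbb Eh_i\le1$ and $0\le h_i\le2^ie^{2^i}$. Also,
$$Ku=(Ku_0-\mathbb Eu_0)+\sum_{i\ge1}w_i(Kh_i-\mathbb Eh_i).$$
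Apply convexity of $\psi$ to $Ku/4$, and then use doubling, (2) and (4):
$$\mathbb E\psi(Ku)\lesssim\eta_{\chi^2}\mathbb Eu_0^2+\kappa\sum_{i\ge1}2^i\,\mathbb Eu_i\lesssim(\eta_{\chi^2}+\kappa)\,\mathbb E\psi(u).\qquad\blacksquare$$

Put $\ell=\log(2N)$, so that $1<\ell\le N$. Take a set attaining $\kappa$, let $d\ge1$ be its value of $d(\cdot)$, and delete its letters of probability less than $e^{-d}/(2N)$. The remaining set $S$ satisfies
$$P(S)\ge e^{-2d},\qquad P(x)\ge e^{-d-\ell}\ \text{ for }x\in S,\qquad\gamma(S)\ge\kappa d.\tag{5}$$
This set is used only in the analysis. For any $x\in S$, we have $\kappa d\le D(W_x\|Q)\le\eta_{\mathrm{pt}}(d+\ell)$, and so
$$\kappa\le2\ell\,\eta_{\mathrm{pt}}.\tag{6}$$
Thus $\max\{\eta_{\chi^2},\eta_{\mathrm{pt}}\}$ already approximates $\eta_{\mathrm{KL}}$ within $O(\log N)$. The loss arises because a point of $S$ may carry $\ell$ more nats than $S$ itself. The algorithm removes this excess in stages.

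### B. The Algorithm

For $\lambda>0$, let $Z_\lambda(\nu)=\mathbb E\exp(s_\nu/\lambda)$. The Gibbs variational principle and (3) give
$$\lambda\log Z_\lambda(\nu)=\max_R\big\{D(RW\|Q)-D(RW\|\nu)-\lambda D(R\|P)\big\}.$$
Say that $\nu$ *passes* if $\log Z_\lambda(\nu)\ge\frac12$. In that case the pmf proportional to $Pe^{s_\nu/\lambda}$ certifies that $\eta_{\mathrm{KL}}>\lambda$. If $\nu$ does not pass, then
$$D(RW\|Q)\le\lambda\big(D(R\|P)+1\big)+D(RW\|\nu)\quad\text{for all }R.\tag{7}$$

Set
$$k=\Big\lceil\sqrt{\log\ell/\log20}\,\Big\rceil-1,\qquad c=\big\lceil\ell^{1/(k+1)}\big\rceil,\qquad M=\big\lceil16N\ell\,e^{18\ell/c}\big\rceil.$$
A *list* is a finite family of pmfs $\nu_i$ on $\mathcal Y$ with prior weights $\pi_i$. For $\lambda\le1/(6c)$, put $j=\lfloor1/(6c\lambda)\rfloor$, so that
$$j\lambda\le\frac1{6c},\qquad\frac1j\le12c\lambda.\tag{8}$$

**Procedure $\mathrm{Test}(\lambda)$.** The list $\mathcal L_0$ consists of the rows $W_x$ with weights $P(x)$. For $t=0,\dots,k-1$, form $\mathcal L_{t+1}$ from $\mathcal L_t=(\pi_i,\nu_i)_i$ by repeating the following steps $M$ times independently.

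1. Draw $i\sim\pi$, and independently draw $J$ uniformly from $\{0,\dots,j-1\}$.
2. Draw $Y_1,\dots,Y_J$ independently from $\nu_i$, and let $\omega=(J,Y_1,\dots,Y_J)$.
3. Add to $\mathcal L_{t+1}$, with weight $1/M$, the Bayesian prediction of the next sample:
$$\nu_\omega=\frac{\sum_{i'}\pi_{i'}\prod_{r\le J}\nu_{i'}(Y_r)\;\nu_{i'}}{\sum_{i'}\pi_{i'}\prod_{r\le J}\nu_{i'}(Y_r)}.$$

Accept if some member of $\mathcal L_0,\dots,\mathcal L_k$ passes.

The algorithm runs $\mathrm{Test}(\lambda)$ for every power of two $\lambda\le1/(6c)$ in $[\eta_{\mathrm{pt}},\ell\eta_{\mathrm{pt}}]$. Its output $\hat\eta$ is the largest of $\eta_{\chi^2}$, $\eta_{\mathrm{pt}}$ and the accepted values of $\lambda$. Hence $\hat\eta\le\eta_{\mathrm{KL}}$ always.

### C. Tracking the Extremal Set

**Definition 1 (Tracking).** A list $(\pi_i,\nu_i)_i$ *tracks $S$ with parameters $(a,b)$* if there are an index set $I$ with $\pi(I)\ge e^{-a}$ and pmfs $R_i$ supported on $S$, for $i\in I$, such that:

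- (T1) $D(R_iW\|\nu_i)\le a/j$ for all $i\in I$;
- (T2) $D(R_i\|P)+1\le b$ for all $i\in I$;
- (T3) $\bar R\triangleq\sum_{i\in I}\rho_iR_i\le e^aP$ pointwise, where $\rho=\pi(\cdot\mid I)$.

By (5), the list $\mathcal L_0$ tracks $S$ with parameters $(2d,2d+\ell)$: take $I=S$ and let $R_x$ be the point mass at $x$. The next lemma shows that a stage multiplies $a$ by a constant, while dividing the excess of $b$ over $a$ by at least $c$.

**Lemma 6 (Progress).** *Suppose that $\mathcal L_t$ tracks $S$ with parameters $(a,b)$, where $2d\le a\le\ell/c$, and that none of its members passes. Then, with probability at least $1-1/(2N^2)$, the list $\mathcal L_{t+1}$ tracks $S$ with parameters $(20a,\ b/c+13a)$.*

*Proof.* We compare two laws for $(i,Y_1,\dots,Y_j)$.

- Under $\mathbf P$, the index has law $\pi$, and the samples are conditionally i.i.d. with law $\nu_i$.
- Under $\mathbf R$, the index has law $\rho$, and the samples are conditionally i.i.d. with law $R_iW$. We also draw $X\sim R_i$, independently of the samples given $i$.

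Under both laws, $J$ is independent and uniform, and $\omega=(J,Y_1,\dots,Y_J)$. The algorithm samples $\omega$ from $\mathbf P$. Let $R_\omega$ be the law of $X$ given $\omega$ under $\mathbf R$. It is supported on $S$, and its mean under $\mathbf R$ is $\bar R$. The conditional law of $Y_{J+1}$ given $\omega$ is $R_\omega W$ under $\mathbf R$, and $\nu_\omega$ under $\mathbf P$.

*Step 1: average bounds.* Data processing and (T1) give
$$D(\mathbf R_{Y_1^j}\|\mathbf P_{Y_1^j})\le D(\rho\|\pi)+j\sum_i\rho_iD(R_iW\|\nu_i)\le2a.$$
Data processing and the chain rule, respectively, now yield
$$D(\mathbf R_\omega\|\mathbf P_\omega)\le2a,\qquad\mathbb E_{\mathbf R}D(R_\omega W\|\nu_\omega)\le\frac{2a}j,\tag{9}$$
where $\mathbf R_\omega$ and $\mathbf P_\omega$ denote the two laws of $\omega$.

Since $\nu_i$ does not pass, (7), (T1) and (T2) imply that $D(R_iW\|Q)\le\lambda b+a/j$ for $i\in I$. By (8), mutual information under $\mathbf R$ therefore satisfies
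$$\mathrm I(X;\omega)\le\mathrm I(i;Y_1^j)\le j\sum_i\rho_iD(R_iW\|Q)\le\frac b{6c}+a.$$
Together with (T3), this gives
$$\mathbb E_{\mathbf R}D(R_\omega\|P)=\mathrm I(X;\omega)+D(\bar R\|P)\le\frac b{6c}+2a.\tag{10}$$

*Step 2: good observations.* Let $G$ be the set of $\omega$ with $\mathbf R(\omega)>0$ such that
$$\log\frac{\mathbf R(\omega)}{\mathbf P(\omega)}\le18a,\qquad D(R_\omega W\|\nu_\omega)\le\frac{12a}j,\qquad D(R_\omega\|P)\le\frac bc+12a.$$
The negative part of $\log(\mathbf R(\omega)/\mathbf P(\omega))$ has $\mathbf R$-expectation at most $1/e$. By (9), its positive part has expectation at most $3a$. Markov's inequality, (9) and (10) show that each of the three conditions fails with probability at most $1/6$. Thus $\mathbf R(G)\ge1/2$.

*Step 3: good observations occur in the new list.* For the analysis only, mark each of the $M$ sampled observations independently with probability
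$$e^{-18a}\,\frac{\mathbf R(\omega)}{\mathbf P(\omega)}\,\mathbf 1_G(\omega)\le1.$$
Each position is marked with overall probability $\beta=e^{-18a}\mathbf R(G)$. Given the set $I'$ of marked positions, the marked observations are i.i.d. with law $\mathbf R(\cdot\mid G)$.

Since $a\le\ell/c$, we have $M\beta\ge8N\ell$. By the Chernoff bound, $m=|I'|\ge M\beta/2$ except with probability $e^{-N\ell}\le(2N)^{-2}$. On this event,
$$m\ge4N\ell,\qquad m/M\ge e^{-18a}/4\ge e^{-20a}.$$
Assign $R_\omega$ to each marked position. Conditions (T1) and (T2) with the new parameters follow from the definition of $G$.

To verify (T3), condition on $I'$ and fix $x\in S$. The $m$ variables $R_\omega(x)$ are independent, lie in $[0,1]$, and have mean at most $2\bar R(x)\le2e^aP(x)$. A sum of independent $[0,1]$-valued variables exceeds $z$ with probability at most $2^{-z}$ whenever $z$ is at least six times its mean. Take $z=12me^aP(x)$. By (5) and $a\ge d$, we have $z\ge6m/N\ge24\ell$.

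A union bound over $x$ shows that, except with probability $N2^{-24\ell}\le(2N)^{-2}$, the average of the marked $R_\omega$ is at most $12e^aP\le e^{20a}P$. Adding the two failure probabilities proves the lemma. $\blacksquare$

### D. Proof of Theorem 1

We claim that $\mathrm{Test}(\lambda)$ accepts with probability at least $3/4$ whenever
$$\lambda<\frac{\kappa}{28c\,20^k}.\tag{11}$$
Put $a_t=2d\cdot20^t$ and $b_t=a_t+\ell c^{-t}$. Let $t^*$ be the least $t\ge0$ with $\ell c^{-t}\le ca_t$. Then $t^*\le k$, because $c^{k+1}\ge\ell$. For $t<t^*$, we have $a_t<\ell/c$, which also shows that $t^*\le\ell\le N$. Moreover, $b_t/c+13a_t\le b_{t+1}$.

Apply Lemma 6 successively. With probability at least $1-t^*/(2N^2)\ge3/4$, either a member of an earlier list passes, or $\mathcal L_{t^*}$ tracks $S$ with parameters $(a_{t^*},b_{t^*})$.

In the second case, suppose that no member of $\mathcal L_{t^*}$ passes. For any tracked $R_i$, (5), (7) and (8) give
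$$\kappa d\le D(R_iW\|Q)\le\lambda b_{t^*}+\frac{a_{t^*}}j\le14c\lambda\,a_{t^*}\le28c\,20^k\lambda d.$$
This contradicts (11), and the claim follows.

Let $\lambda^*$ be the largest power of two satisfying (11). It is at most $1/(6c)$, and it is at most $\ell\eta_{\mathrm{pt}}/14$ by (6). So either $\lambda^*<\eta_{\mathrm{pt}}$ or the algorithm tests it. With probability at least $3/4$, we therefore have
$$\hat\eta\ge\lambda^*\ge\frac\kappa{56c\,20^k}.$$
Lemma 5 gives $\eta_{\mathrm{KL}}\lesssim c\,20^k\hat\eta$. By the choice of $k$,
$$c\,20^k\le2\exp\big(2\sqrt{\log20\cdot\log\ell}\big)\le2\exp\big(4\sqrt{\log\ell}\big).$$

Only the histogram of $Y_1,\dots,Y_J$ is needed, and it can be generated by $|\mathcal Y|$ binomial draws. Computing and testing one new member takes $O(M|\mathcal Y|)$ operations. Since $c\to\infty$ with $N$, we have $M=N^{1+o(1)}$. There are $k$ stages and $O(1+\log\ell)$ values of $\lambda$, so the total is $N^{2+o(1)}|\mathcal Y|$ operations. Appendix A treats finite precision. $\blacksquare$

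### E. Ergodicity of Markov Chains

Let $W$ be a Markov kernel on $\mathcal X$ with stationary pmf $P$. Its *entropy half-life* is $\tau=\min\{t\ge1:\eta_{\mathrm{KL}}(P,W^t)\le\frac12\}$.

**Corollary 7 (Half-Life).** *If $\tau<\infty$, then it can be approximated within a factor $O(\sqrt{\log\log(2N)})$, with probability at least $2/3$, in time polynomial in $\tau$ and the input length.*

*Proof.* Let $F$ be the factor in Theorem 1. For $r=0,1,\dots$, take the largest of $r+2$ independent estimates of $\eta_{\mathrm{KL}}(P,W^{2^r})$. Stop and return $2^r$ when this value is at most $1/(2F)$.

The coefficients are sub-multiplicative and the estimates never exceed them, so the output is at most $2\tau\lceil\log_2(2F)\rceil$. Except with probability $\sum_r3^{-r-2}<1/3$, all the values used are accurate within the factor $F$. The output is then at least $\tau$. $\blacksquare$

## V. Proof of Hardness for Orders between One and Two

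Fix $\alpha\in(1,2)$ and put $q=2/(\alpha-1)>2$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a real matrix $A$ with rows $a_1,\dots,a_m\in\mathbb R^h$, define
$$\|A\|_{2\to q}=\max_{|z|=1}\Big(\frac1m\sum_{i=1}^m|\langle a_i,z\rangle|^q\Big)^{1/q}.$$
This norm is multiplicative under tensor products, by Minkowski's integral inequality [18].

### A. From Matrices to Channels

Let $P$ be uniform on $\{\pm1\}\times\{1,\dots,m\}$, and let $\xi(\sigma,i)=\sigma a_i$. Choose $\delta>0$ such that all entries of $\delta A$ lie in $[-1,1]$. Define a channel to $\{\pm1\}\times\{1,\dots,h\}$ by
$$W_x(\sigma',r)=\frac{1+\delta\sigma'\xi_r(x)}{2h}.$$
Its output distribution $Q$ is uniform.

**Lemma 8 (Channel Embedding).** *This pair satisfies*
$$\frac{\|A\|_{2\to q}^2}{1+\log m}\lesssim\frac h{\delta^2}\,\eta_\alpha(P,W)\lesssim\|A\|_{2\to q}^2.$$

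*Proof.* Let $f$ generate the divergence of order $\alpha$, and let $R=(1+u)P$. Since $|Ku|\le1$,
$$D_f(RW\|Q)\asymp\mathbb E(Ku)^2=\frac{\delta^2}h\,|\mathbb E_R\xi|^2.$$
As $\mathbb E\xi=0$, Hölder's inequality gives $|\mathbb E_R\xi|\le\|A\|_{2\to q}\|u\|_{q'}$, where $q'=2/(3-\alpha)$ is the conjugate exponent.

Split $u=u_0+u_1$ with $u_1=u\mathbf 1\{u>1\}$. We have $q'<2$, $\|u_1\|_1\le1$ and $1/q'=(1-\alpha/2)+(\alpha/2)/\alpha$. Interpolation of norms therefore gives
$$\|u\|_{q'}^2\le2\,\mathbb Eu_0^2+2\|u_1\|_1^{2-\alpha}\|u_1\|_\alpha^\alpha\lesssim D_f(R\|P).$$
This proves the upper bound.

For the lower bound, let $z$ attain the norm, and sort the numbers $|\langle a_i,z\rangle|$ as $v_1\ge\dots\ge v_m$. Since $\sum_{i\le m}1/i\le1+\log m$, some $i$ satisfies
$$\frac im\,v_i^q\ge\frac{\|A\|_{2\to q}^q}{1+\log m}.$$
Let $R$ be uniform on the first $i$ rows in this order, signed so that $\langle\xi,z\rangle\ge v_i$. Then $|\mathbb E_R\xi|\ge v_i$ and $D_f(R\|P)\lesssim(m/i)^{\alpha-1}=(m/i)^{2/q}$. The lower bound follows because $2/q<1$. $\blacksquare$

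### B. A Gap for the Matrix Norm

We use the two-prover protocol for 3-SAT of Harrow and Montanaro [11], which builds on [12]. It has perfect completeness and arbitrarily small constant soundness. In terms of the verifier's acceptance operator, it reads as follows.

**Proposition 9 ([11]).** *Fix $s>0$. To a 3-SAT formula with $m_0$ clauses one can associate a Hermitian operator $0\preceq T\preceq I$ on $\mathbb C^\Delta\otimes\mathbb C^\Delta$, where $\log\Delta\le m_0^{1/2+o(1)}$, such that*
$$\max_{|v|=|w|=1}\langle v\otimes w,\,T(v\otimes w)\rangle$$
*equals $1$ if the formula is satisfiable, and is at most $s$ otherwise. The entries of $T$ can be computed to any accuracy $\Delta^{-O(1)}$ in time $\exp(m_0^{1/2+o(1)})$.*

**Lemma 10 (Norm Gap).** *There are rational constants $0<c_0<c_1$, depending only on $q$, and a reduction running in time $\exp(m_0^{1/2+o(1)})$ that maps a formula with $m_0$ clauses to a rational matrix $A$. This matrix satisfies $\|A\|_{2\to q}\ge c_1$ if the formula is satisfiable, and $\|A\|_{2\to q}\le c_0$ otherwise.*

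*Proof.* Regard $z\in\mathbb C^\Delta\otimes\mathbb C^\Delta$ as a real vector. Reshape $Tz$ into a $\Delta\times\Delta$ matrix $B$, and set
$$Z(z)=\frac1{\sqrt2}\begin{pmatrix}\operatorname{Re}B&-\operatorname{Im}B\\ \operatorname{Im}B&\operatorname{Re}B\end{pmatrix}.$$
For unit $z$, the Frobenius norm of $Z(z)$ is at most $1$.

If the formula is satisfiable, then $T$ fixes a unit product vector $z$. For this vector, $Z(z)$ has exactly two non-zero singular values, both equal to $2^{-1/2}$. If the formula is unsatisfiable, then $T^2\preceq T$ gives, for every unit $z$,
$$\|Z(z)\|_{\mathrm{op}}\le\max_{|v|=|w|=1}|\langle v\otimes w,Tz\rangle|\le\sqrt s.$$

Let $r$ be a large constant. Take $2\Delta r$ unbiased, $r$-wise independent signs on a uniform sample space of size $\Delta^{O_r(1)}$ [19]. Sum them in groups of $r$ and divide by $\sqrt r$, obtaining a random vector $V\in\mathbb R^{2\Delta}$. Let $V'$ be an independent copy. Let $A$ be the matrix of the real linear map $z\mapsto\langle V,Z(z)V'\rangle$, with one row for each pair of sample points.

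In any one- or two-dimensional orthogonal projection of $V$, each sign has a coefficient of norm at most $r^{-1/2}$. As $r\to\infty$, every fixed moment of the projection converges to its standard Gaussian value, uniformly in $\Delta$ and in the projection. The method of moments and uniform integrability give the same convergence for the $q$th moment of its norm. If $\mu_q$ is the $L^q$ norm of a standard Gaussian variable, then conditioning on $V'$ gives
$$\|Az\|_q=(\mu_q+o(1))\,\big\|\,|Z(z)V'|\,\big\|_q.$$

In the satisfiable case, for the product vector above, $|Z(z)V'|^2$ converges to an exponential variable of mean one. The last factor thus tends to $\Gamma(1+q/2)^{1/q}$, which exceeds $1$ because $q>2$.

In the unsatisfiable case, fix an even integer $\bar q\ge q$, and take $r\ge\bar q$. The $\bar q$th moment of $|Z(z)V'|$ is at most its value with $V'$ replaced by a standard Gaussian vector. Indeed, $|y|^{\bar q}$ is a constant multiple of the spherical average of $\langle y,\theta\rangle^{\bar q}$, and even moments of sums of independent signs are at most the corresponding Gaussian moments. Gaussian concentration now gives
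$$\big\|\,|Z(z)V'|\,\big\|_q\le\|Z(z)\|_{\mathrm F}+O_q(\|Z(z)\|_{\mathrm{op}})\le1+O_q(\sqrt s).$$

Choosing $s$ small and $r$ large separates the two cases by a constant. Rounding the entries of $A$ to sufficiently high inverse polynomial accuracy preserves the separation. $\blacksquare$

### C. Proof of Theorem 2

Given a formula with $m_0$ clauses, apply Lemma 8 to $A^{\otimes t}$, where $t=\lceil m_0^{1/2-\epsilon}\rceil$. The resulting pair can be constructed in time $\exp(m_0^{1-\epsilon+o(1)})$, and its total alphabet size satisfies $\log n\le m_0^{1-\epsilon+o(1)}$.

By multiplicativity, the possible values of $(h/\delta^2)\eta_\alpha$ in the two cases are separated by a factor
$$\Omega\big((c_1/c_0)^{2t}/\log n\big)=e^{\Omega(t)}.$$
On the other hand, $(\log n)^{1/2-\epsilon}=o(t)$. An algorithm with the stated approximation factor would therefore decide satisfiability in time $\exp(m_0^{1-\epsilon+o(1)})$, contradicting randomized ETH. $\blacksquare$

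## VI. Proofs of the Explicit Linear Bounds

Both proofs use truncation, in the manner of Marcinkiewicz interpolation.

### A. Proof of Theorem 3

Here $\Phi_f(v)\asymp\min\{v^2,|v|\}$ on $[-1,\infty)$, so $D_f$ is bounded. Point masses and the inequality $\eta_{\chi^2}\le\eta_f$ give the lower bound.

For the upper bound, let $R=(1+u)P$, and split $u=u_0+u_1$ with $u_1=u\mathbf 1\{u>1\}$. Then
$$Ku=(Ku_0-\mathbb Eu_0)+\sum_xP(x)u_1(x)\Big(\frac{W_x}Q-1\Big).$$
The weights in the sum are non-negative and total $\mathbb Eu_1\le1$. The function $\min\{v^2,|v|\}$ is subadditive up to a factor $4$. Applying (2) to the first term and convexity of $\Phi_f$ to the second gives
$$D_f(RW\|Q)\lesssim\eta_{\chi^2}\,\mathbb Eu_0^2+(\mathbb Eu_1)\max_xD_f(W_x\|Q).$$
Finally, $\mathbb Eu_0^2+\mathbb Eu_1\asymp D_f(R\|P)$. $\blacksquare$

### B. Proof of Theorem 4

*Upper bound.* Let $R=(1+u)P$ and $v=Ku$. We first show that
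$$\mathbb E\big[\Phi_g(v)\mathbf 1\{v>t\}\big]\lesssim\eta_g\,\mathbb E\big[\Phi_g(u)\mathbf 1\{u>t/4\}\big]\qquad\text{for }t\ge4.\tag{12}$$
Put $h=u\mathbf 1\{u>t/4\}$ and $\theta=\mathbb Eh\le1$, so that $(1+h-\theta)P$ is a pmf. Since $v\le Kh+t/4$, we have $Kh-\theta\ge v/2$ on $\{v>t\}$. By doubling, the left side of (12) is at most a constant times
$$\mathbb E\Phi_g(Kh-\theta)\le\eta_g\,\mathbb E\Phi_g(h-\theta)\le\eta_g\big(\mathbb E\Phi_g(h)+\Phi_g(-\theta)\big).$$
Jensen's inequality gives $\Phi_g(-\theta)\lesssim\Phi_g(\theta)\le\mathbb E\Phi_g(h)$, which proves (12).

Define the continuous non-decreasing function
$$w(t)=\max_{1\le s\le\max\{1,t\}}\frac{\Phi_f(s)}{\Phi_g(s)}.$$
Then $\Phi_f\lesssim w\Phi_g$ on $[-1,\infty)$, and $w\Phi_g\lesssim\Lambda(p)\Phi_f$ on $[-1,1/p]$. Doubling of $\Phi_f$ and monotonicity of $\Phi_g$ on $[0,\infty)$ also give $w(\max\{4,4t\})\lesssim w(t)$.

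Use the bound $w(v)\le w(4)+\int_4^\infty\mathbf 1\{v>t\}\,dw(t)$, and integrate (12). Since $u\le1/p$,
$$\mathbb E\Phi_f(v)\lesssim\eta_g\,\mathbb E\big[\Phi_g(u)\,w(\max\{4,4u\})\big]\lesssim\Lambda(p)\,\eta_g\,\mathbb E\Phi_f(u).$$

*Lower bound.* Restricting the maximum in $\Lambda(p)$ to $2\le s\le t\le1/p$ changes it by at most a constant factor. For such $s$ and $t$, take binary alphabets with $P(1)=1/t$ and $W_1(1)=1$, and choose $W_0(1)\in[0,1)$ so that $Q(1)=1/s$.

Let $\delta_1$ be the point mass at $1$. Every input pmf is $R=P+\theta(\delta_1-P)$ for some $\theta\in[-1/(t-1),1]$, and its output is $Q+\theta(\delta_1-Q)$. By doubling and convexity,
$$D_g(R\|P)=\frac{\Phi_g(\theta(t-1))}t+\Big(1-\frac1t\Big)\Phi_g(-\theta)\asymp\frac{\Phi_g(|\theta|t)}t.$$
The same estimate holds at the output with $s$ in place of $t$, and with $f$ in place of $g$. Regularity of $g$, and the choice $\theta=1$ for $f$, give
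$$\eta_g\lesssim\frac{t\,\Phi_g(s)}{s\,\Phi_g(t)},\qquad\eta_f\gtrsim\frac{t\,\Phi_f(s)}{s\,\Phi_f(t)}.$$
The two rows of $W$ differ, so $\eta_g>0$. Maximizing the ratio over $s$ and $t$ completes the proof. $\blacksquare$

## VII. Conclusion

The KL contraction coefficient of every explicitly given finite pair can be estimated in randomized polynomial time within a factor $(\log N)^{o(1)}$. Under randomized ETH, the Hellinger orders that admit a polylogarithmic approximation in polynomial time are exactly those outside $(1,2)$.

We have not obtained a constant factor for KL divergence, nor shown that one is impossible. The loss in Theorem 1 comes from the geometric growth of the parameter $a$ in Lemma 6, so an improvement would need a construction of the lists that avoids this growth. It would also be interesting to locate the onset of hardness more finely, for instance among the divergences that grow like $t(\log t)^\beta$ with $\beta>1$.

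## Appendix A. Finite Precision in Theorem 1

Let $B$ be the input length. Whether all rows of $W$ coincide can be checked exactly. If they do not, Pinsker's inequality gives $\eta_{\mathrm{pt}}\ge2^{-\mathrm{poly}(B)}$, so $\log j\le\mathrm{poly}(B)$ for every tested $\lambda$. We make four changes to the algorithm.

1. Replace $\eta_{\chi^2}$ and $\eta_{\mathrm{pt}}$ by rational lower estimates within a factor two. The value $\lambda^*$ is still either tested or smaller than the output.

2. Sample the histograms with total variation error $2^{-\mathrm{poly}(B)}$. Binomial variables can be sampled to this accuracy in time polynomial in $B$ and in the logarithm of the number of trials [20]. The success probability remains above $2/3$.

3. Compute the posterior weights through their logarithms. Replace $\nu_\omega$ by a rational pmf $\tilde\nu_\omega\ge e^{-1/j}\nu_\omega$ with $O(\log(j|\mathcal Y|))$ bits per entry, obtained by mixing in a small uniform component and rounding. This adds at most $1/j$ to $D(R_\omega W\|\nu_\omega)$. Lemma 6 applies to an arbitrary current list, and its conclusion survives because $12a+1\le20a$.

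4. Evaluate $\log Z_\lambda(\nu)$ within $1/4$ before comparing it with $1/2$. Infinite scores are recognized exactly from supports. A pass still implies $\log Z_\lambda(\nu)>0$, and a failure still implies (7).

All of these computations need only polynomially many bits.
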